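\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Sharp Welfare Bounds for Third Degree Price Discrimination Under Entropy Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monopolist segments a market and pays a cost proportional to the expected reduction in Shannon entropy. Tekdir (2024) determined how welfare responds to the cost level when there are two consumer types. This paper solves the model in closed form for any finite number $K$ of types. Both monotonicity results of the binary case fail at $K=3$, but distribution-free bounds take their place. In every market, raising the cost level multiplies total surplus by at most $2K/(K+1)$, and total surplus net of information costs by at most $2$. If the lowest valuation is an optimal uniform price, raising the cost level always leaves consumers more than half of their surplus. The first constant is best possible for each $K$, and the other two are best possible when $K$ is unrestricted. For markets in which the lowest valuation is an optimal uniform price, we also determine exactly which finite sequences of consumer surplus, and which of total surplus, can occur as the cost level rises.
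\end{abstract}

\section{Introduction}

A firm that wants to charge different customers different prices must first learn who they are. Privacy rules make this learning more expensive, and progress in data analysis makes it cheaper. A regulator would therefore like to know how surplus responds to the cost of information, preferably without having to know the demand curve.

\citet{T24} studies this question by adding an entropy cost, with cost level $k$, to the segmentation model of \citet{BBM}, henceforth BBM. His welfare results (Propositions 3 and 4 there) are for two consumer types. When the uniform price is the low valuation, consumer surplus rises with $k$ and total surplus is non-monotonic. When it is the high valuation, total surplus falls with $k$ and consumer surplus is non-monotonic. He leaves the case of more types open.

This paper keeps the model and the cost function and allows any finite number $K$ of types. We first show that the optimal segmentation is unique and give it in closed form (Proposition \ref{p:sol}). Both monotonicity results turn out to fail with three types (Examples \ref{e:cs} and \ref{e:ts}). The main results say how far they can fail. Let $CS$, $TS$ and $NS$ denote consumer surplus, total surplus, and total surplus net of the information cost, and let $0<k<k'$. If the lowest valuation is an optimal uniform price, then
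\[
CS(k')>\tfrac12\,CS(k)
\]
(Proposition \ref{p:cs}). In every market,
\[
TS(k')\le \frac{2K}{K+1}\,TS(k)\qquad\text{and}\qquad NS(k')\le 2\,NS(k)
\]
(Proposition \ref{p:ts}). The constant $2K/(K+1)$ is best possible for each $K$. The constants $1/2$ and $2$ are the best that do not depend on $K$. We also give conditions on the revenue curve under which the binary conclusions hold for every $K$ (Proposition \ref{p:mon}).

The bounds come from a rule about individual consumers. A consumer who would buy at the uniform price trades with probability above one half at every cost level. Above one half, his probability of trade can rise and fall repeatedly, as the monopolist's attention moves from one group of richer consumers to another. But once a consumer's probability of trade is one half or less, no further increase in the cost can raise it.

A further contribution is a converse (Proposition \ref{p:rat}). Consider markets in which the lowest valuation is an optimal uniform price, with any number of types. A finite positive sequence is the consumer surplus of some such market along some increasing cost levels if and only if each term exceeds half of every earlier term. It is the total surplus of such a market if and only if its largest term is less than twice its smallest. When the highest valuation is the uniform price, consumer surplus can follow any finite positive sequence.

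\subsection{Related Literature}

The closest work is \citet{T24}, from which the model and the question are taken. BBM characterize the surplus pairs that arbitrary segmentations can produce, and \citet{T26} does so when the market is unknown. Neither has an information cost. \citet{FHS} characterize when every refinement of a segmentation raises or lowers surplus, in a model where types are smooth demand curves with concave revenue. \citet{FJMM} find non-monotonic effects of a privacy parameter when the seller observes segments with noise. \citet{EEM} use an entropy measure of privacy as a constraint in mechanism design. We know of no earlier closed-form solution, or bounds of the kind above, for the present model with more than two types.

The first step of our solution is the logit reduction of \citet{MM} and \citet{CDL}. For posted prices the reduced problem is a likelihood maximization under a monotonicity constraint. We solve it with a concave majorant, a device that goes back to \citet{Gren} and is familiar as ironing \citep{Mye}. Our extremal examples are built from perturbed equal-revenue markets, which are central in BBM and \citet{RS}.

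Section 2 sets up the model and Section 3 solves it. Section 4 contains the welfare bounds, and Section 5 their converse. Section 6 concludes. All proofs are in Section 7.

\section{Model}

A monopolist with zero marginal cost faces a unit mass of consumers. Valuations lie in $\Omega=\{\omega_1,\dots,\omega_K\}$, where $K\ge2$ and $0<\omega_1<\dots<\omega_K$. The \emph{aggregate market} $\mu^*$ is a distribution with full support on $\Omega$. A consumer of type $\omega$ buys at price $p$ if $\omega\ge p$, so the seller receives $s(p,\omega)=p\,\mathbf 1\{\omega\ge p\}$. Write
\[
D(t)=\sum_{\omega_i\ge t}\mu_i^*,\qquad R(p)=pD(p),\qquad \pi^*=\max_{p\in\Omega}R(p),\qquad W=\sum_i\mu_i^*\omega_i .
\]
An \emph{optimal uniform price} is a maximizer of $R$. We write $\mu^*\in\M_j$ when $\omega_j$ is one.

A \emph{segmentation} $\tau$ is a finitely supported distribution over markets $\mu^s\in\Delta(\Omega)$ with mean $\mu^*$. At cost level $k>0$ it costs
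\[
k\big[H(\mu^*)-\mathbb E_\tau H(\mu^s)\big],\qquad H(\mu)=-\sum_i\mu_i\ln\mu_i .
\]

\begin{definition}
An \emph{optimal segmentation} is a segmentation, together with a price in $\Omega$ for each segment, that maximizes revenue minus this cost. The maximum is denoted by $V(k)$.
\end{definition}

In the optimal segmentation, $CS(k)$ is consumer surplus and $TS(k)$ is consumer surplus plus revenue. Thus $TS$ is measured before the information cost, as in the proof of Proposition 4 of \citet{T24}. \emph{Net surplus} is $NS(k)=CS(k)+V(k)$, so $NS(k)\le TS(k)$.

\section{Solving the Monopolist's Problem}

Fix $k>0$. For $p>0$ and $n\in[0,1]$ define
\[
x(p)=\frac1{e^{p/k}-1},\qquad G(n)=\max_{p\in\Omega}\frac{D(p)}{x(p)+n},
\]
and let $\rho(n)$ be a maximizer. The function $G$ is strictly decreasing. Its reciprocal is the lower envelope of $K$ lines whose slopes $1/D(p)$ strictly increase with $p$. Hence there are prices $p_1<\dots<p_m$ and numbers $1=N_0>N_1>\dots>N_m=0$ such that $p_r$ is the only maximizer for $n\in(N_r,N_{r-1})$. Put
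\[
\sigma_r=G(N_r),\qquad c_r=N_r\sigma_r\qquad(r=0,\dots,m).
\]
Set $p_0=0$, $p_{m+1}=\infty$ and $D(\infty)=x(\infty)=0$. By construction, for $r=0,\dots,m$,
\begin{equation}\label{support}
D(p)\le\sigma_r x(p)+c_r\ \text{ for all }p\in\Omega,\quad\text{with equality at $p_{r+1}$ and, if $r\ge1$, at $p_r$.}
\end{equation}
Call $[p_r,p_{r+1})$ \emph{block} $r$. For $t$ in block $r$ write $N(t)=N_r$ and $c(t)=c_r$, adding a subscript $k$ when the cost level varies. Apart from finitely many $n\in[0,1]$,
\begin{equation}\label{inverse}
\rho(n)>t\iff n<N(t).
\end{equation}

\begin{proposition}\label{p:sol}
For every $k>0$ the optimal segmentation is unique. It has $m$ segments. Segment $r$ has size $q_r=(c_{r-1}-c_r)/\sigma_0$ and is charged $p_r$. A type $\omega$ in block $l$ is placed in segment $r$ with probability $q_re^{s(p_r,\omega)/k}\sigma_0/\sigma_l$.

Type $\omega$ trades with probability $1-N(\omega)$, and
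\begin{align}
TS(k)&=\sum_i\mu_i^*\omega_i\big(1-N(\omega_i)\big),\label{TS}\\
CS(k)&=\int_0^\infty\big(1-N(t)\big)\big(D(t)-c(t)\big)\,dt,\label{CS}\\
V(k)&=k\int_0^1G(n)\,dn.\label{V}
\end{align}
Moreover $D(t)>c(t)$ for $t\le\omega_K$, and $D(t)=c(t)=0$ for $t>\omega_K$.
\end{proposition}

By \eqref{inverse}, the good is allocated as if the seller drew $n$ uniformly from $[0,1]$ and posted the single price $\rho(n)$. To see how this allocation moves with $k$, it is enough to compare prices two at a time. For $a<b$ in $\Omega$ let
\[
\nu_{ab}(k)=\frac{D(b)x(a)-D(a)x(b)}{D(a)-D(b)},\qquad
\gamma_{ab}(k)=\frac{D(b)x(a)-D(a)x(b)}{x(a)-x(b)} .
\]

\begin{lemma}\label{l:pair}
For $\omega_1\le t<\omega_K$,
\begin{equation}\label{maxmin}
N_k(t)=\Big[\max_{b\in\Omega,\,b>t}\ \min_{a\in\Omega,\,a\le t}\nu_{ab}(k)\Big]_0^1,
\end{equation}
where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$. For all $a<b$ in $\Omega$:
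\begin{enumerate}
\item[(i)] if $R(b)\le R(a)$, then $\nu_{ab}(k)<1/2$ for all $k$;
\item[(ii)] if $R(b)\ge R(a)$, then $\nu_{ab}$ is increasing in $k$;
\item[(iii)] $\gamma_{ab}$ is decreasing in $k$;
\item[(iv)] $\displaystyle\Big|\nu_{ab}(k)-\frac12-\frac{k\,(R(b)-R(a))}{ab\,(D(a)-D(b))}\Big|\le\frac{D(a)}{D(a)-D(b)}\cdot\frac b{12k}$.
\end{enumerate}
\end{lemma}

The next lemma contains the rule described in the introduction.

\begin{lemma}\label{l:half}
Let $0<k\le k'$ and $t\ge\omega_1$.
\begin{enumerate}
\item[(i)] If $t\ge p^*$ for an optimal uniform price $p^*$, then $N_k(t)<1/2$ and $c_{k'}(t)\le c_k(t)$.
\item[(ii)] If $N_k(t)\ge1/2$, then $N_{k'}(t)\ge N_k(t)$.
\end{enumerate}
\end{lemma}

\section{Welfare Analysis}

With two types, $CS$ is nondecreasing in $k$ on $\M_1$ and $TS$ is nonincreasing on $\M_2$. A third type is enough to overturn each statement. The rounded values below come from \eqref{TS}, \eqref{CS} and \eqref{maxmin}.

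\begin{example}\label{e:cs}
Let $\Omega=\{1,2,90\}$ and $\mu^*=(0.6,\,0.39,\,0.01)$. The revenues are $(1,\,0.8,\,0.9)$, so $\mu^*\in\M_1$. At $k=5$ and at $k=20$ the monopolist uses the prices $1$ and $90$, so
\[
CS=(1-N_1)\big[0.39+89(0.01-c_1)\big].
\]
The pair $(N_1,c_1)$ is $(0.0456,\,0.01000)$ at $k=5$ and $(0.1857,\,0.00943)$ at $k=20$. Hence $CS(5)=0.372>0.359=CS(20)$. At the higher cost, the middle type is more often mistaken for the top type and priced out.
\end{example}

\begin{example}\label{e:ts}
Let $\Omega=\{1,2,1100\}$ and $\mu^*=(0.55,\,0.449,\,0.001)$. The revenues are $(1,\,0.9,\,1.1)$, so $\mu^*\in\M_3$. The two lower types fail to trade with probabilities $(0.1916,\,0.0003)$ at $k=1$ and $(0.0045,\,0.0045)$ at $k=5$. Hence $TS(1)=2.44<2.54=TS(5)$. At the higher cost, the monopolist gives up separating these two types.
\end{example}

Such reversals are bounded, however many types there are.

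\begin{proposition}\label{p:cs}
Let $\mu^*\in\M_1$ and $0<k<k'$. Then
\[
CS(k')>\tfrac12\,CS(k).
\]
No constant larger than $1/2$ works for all $K$.
\end{proposition}

The bounds on total surplus need no assumption on the uniform price.

\begin{proposition}\label{p:ts}
Let $\mu^*$ be any aggregate market and $0<k\le k'$. Then:
\begin{enumerate}
\item[(i)] $TS(k')\le2\,TS(k)-\pi^*$, and $\displaystyle TS(k')\le\frac{2K}{K+1}\,TS(k)$;
\item[(ii)] $TS(k')\le2\,NS(k)$, and hence $NS(k')\le 2\,NS(k)$.
\end{enumerate}
The inequalities remain true if $TS(k')$ is replaced by total surplus at any optimal uniform price. The constant $2K/(K+1)$ is best possible for each $K\ge2$. In $NS(k')\le2\,NS(k)$, no constant smaller than $2$ works for all $K$.
\end{proposition}

So even after paying for the information, society keeps at least half of the surplus of uniform pricing. Taking $k'=k$ in (ii) shows that the monopolist never spends more than half of the realized gains from trade on information.

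Conditions on the whole revenue curve restore exact monotonicity.

\begin{proposition}\label{p:mon}
Let $K\ge 2$ be arbitrary.
\begin{enumerate}
\item[(i)] If $\mu^*\in\M_1$ and the points $(\omega_i,R(\omega_i))$ lie on the graph of a concave function, then $CS$ is nondecreasing in $k$.
\item[(ii)] If $R(\omega_1)\le\dots\le R(\omega_K)$, then $TS$ is nonincreasing in $k$.
\item[(iii)] If $\omega_K$ is the only optimal uniform price, then $CS$ is not monotonic. If $\omega_1$ is the only one, then $TS$ is not monotonic.
\end{enumerate}
\end{proposition}

For $K=2$ the hypotheses of (i) and (ii) are just $\mu^*\in\M_1$ and $\mu^*\in\M_2$, and we recover Propositions 3 and 4 of \citet{T24}. Ties must be excluded in (iii), since on $\M_1\cap\M_2$ both (i) and (ii) apply.

\section{Rationalization}

\citet{T24} asks which surplus pairs can be explained by some cost function, for a given market. Here we keep the entropy cost and ask which responses to a rising cost level can be explained by some market.

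\begin{definition}
A sequence $y=(y_1,\dots,y_J)$ of positive numbers is \emph{rationalizable as consumer surplus in $\M_1$} if there are a number of types $K$, a valuation set $\Omega$, a market $\mu^*\in\M_1$ and cost levels $0<k_1<\dots<k_J$ such that $CS(k_l)=y_l$ for all $l$. The definitions for total surplus and for $\M_K$ are analogous.
\end{definition}

\begin{proposition}\label{p:rat}
Let $y$ be a finite sequence of positive numbers.
\begin{enumerate}
\item[(i)] $y$ is rationalizable as consumer surplus in $\M_1$ if and only if $y_{l'}>y_l/2$ whenever $l<l'$.
\item[(ii)] $y$ is rationalizable as total surplus in $\M_1$ if and only if $\max_l y_l<2\min_l y_l$.
\item[(iii)] $y$ is always rationalizable as consumer surplus in $\M_K$.
\item[(iv)] If $\max_l y_l<2\min_l y_l$, then $y$ is rationalizable as total surplus in $\M_K$.
\end{enumerate}
\end{proposition}

Thus each of the two curves that are monotonic in the binary case can rise and fall any number of times, by a factor arbitrarily close to $2$ each time.

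The construction uses widely separated valuations. Fix $\alpha_1=1$ and $\alpha_2,\dots,\alpha_K>0$. For $\delta\in[0,\frac12]^K$ with $\delta_1=0$, and for large $z$, there is a unique aggregate market with
\begin{equation}\label{sep}
\omega_i=z^{2(i-1)},\qquad R(\omega_i)=\alpha_i(1-\delta_i/z),
\end{equation}
because $R(\omega_i)/\omega_i$ is positive, starts at $1$ and strictly decreases.

\begin{lemma}\label{l:sep}
Fix indices $u<j$ with $\alpha_j=\alpha_u$, and fix $\eta>0$. Suppose that $\delta_u=0$ and that every $i<j$ other than $u$ satisfies
\[
\alpha_i<\alpha_u\qquad\text{or}\qquad\big(i>u,\ \alpha_i=\alpha_u,\ \delta_i\ge\eta\big).
\]
Let $k=z\omega_j$ and $B=\sum_{u<i\le j}\alpha_i$. Then, as $z\to\infty$ and uniformly over such $\delta$,
\[
CS(k)\to\big(\tfrac12+\delta_j\big)B,\qquad TS(k)\to\big(\tfrac12+\delta_j\big)B+\sum_{i\ge j}\alpha_i .
\]
\end{lemma}

\section{Conclusion}

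Under entropy costs, the monotonic welfare effects of the binary model do not extend to three types without further conditions on demand. What holds for every finite number of types is a factor of two. Making information more expensive cannot double total surplus in any market. It cannot halve consumer surplus in a market that uniform pricing serves in full.

Three questions are not settled here. We do not know the best constant in Proposition \ref{p:cs} for a fixed $K\ge3$. Proposition \ref{p:rat}(iv) is only a sufficient condition, so the exact set of total surplus sequences in $\M_K$ is unknown. Finally, the proofs use the Shannon form of the cost and say nothing about other posterior-separable costs.

\section{Appendix}

Lemma \ref{l:sep} relies on Proposition \ref{p:sol}, whose proof uses none of the lemmas. We will use the identities
\begin{equation}\label{id}
x(p)+\frac12=\frac12\coth\frac p{2k},\qquad
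\frac{\partial x(p)}{\partial k}=\frac{f(p)}p,\quad\text{where } f(p)=\Big(\frac{p/2k}{\sinh(p/2k)}\Big)^2 .
\end{equation}
The function $f$ is positive and strictly decreasing. The function $p\mapsto p\coth(p/2k)$ is strictly increasing and strictly convex on $(0,\infty)$.

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{l:pair}]
In the problem defining $G(n)$, price $b$ is strictly better than $a<b$ exactly when $n<\nu_{ab}$. When the maximizer is unique, it exceeds $t$ exactly when some $b>t$ is strictly better than every $a\le t$. Together with \eqref{inverse}, this gives \eqref{maxmin}.

(i) At $n=1/2$ the objective equals $2R(p)/(p\coth(p/2k))$. If $R(b)\le R(a)$, then $a$ is strictly better than $b$ there, so $\nu_{ab}<1/2$.

(ii) By \eqref{id},
\[
\big(D(a)-D(b)\big)\,\frac{\partial\nu_{ab}}{\partial k}=\frac{R(b)f(a)-R(a)f(b)}{ab}>0 .
\]

(iii) We have $\gamma_{ab}=D(b)-\big(D(a)-D(b)\big)\big/\big(x(a)/x(b)-1\big)$. The derivative of $\ln\big(x(a)/x(b)\big)$ with respect to $1/k$ is $b/(1-e^{-b/k})-a/(1-e^{-a/k})$, which is positive. So $x(a)/x(b)>1$ decreases in $k$, and therefore so does $\gamma_{ab}$.

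(iv) Since $0\le\coth v-1/v\le v/3$ for $v>0$, we have $x(p)=k/p-1/2+\varepsilon(p)$ with $0\le\varepsilon(p)\le p/(12k)$. Substituting into $\nu_{ab}$ gives the stated terms and the remainder $\big(D(b)\varepsilon(a)-D(a)\varepsilon(b)\big)/\big(D(a)-D(b)\big)$. Both products in its numerator lie in $[0,D(a)b/(12k)]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:half}]
For $t\ge\omega_K$ we have $N(t)=c(t)=0$ at every cost level, so let $t<\omega_K$.

(i) Lemma \ref{l:pair}(i) gives $\nu_{p^*b}<1/2$ for every $b>t$. Taking $a=p^*$ in \eqref{maxmin} shows that $N_k(t)<1/2$.

The second claim is trivial if $c_{k'}(t)=0$. Otherwise, the block containing $t$ at cost $k'$ has a right endpoint $b\in\Omega$ with $b>t$. Since $N_k(t)<1$, the block containing $t$ at cost $k$ has a left endpoint $a\in\Omega$ with $a\le t$. At cost $k'$, \eqref{support} holds with equality at $b$ and as an inequality at $a$, which gives $c_{k'}(t)\le\gamma_{ab}(k')$. At cost $k$, it holds with equality at $a$ and as an inequality at $b$, which gives $\gamma_{ab}(k)\le c_k(t)$. Lemma \ref{l:pair}(iii) connects the two.

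(ii) By \eqref{maxmin} there is $b>t$ with $\nu_{ab}(k)\ge N_k(t)\ge1/2$ for every $a\le t$. By Lemma \ref{l:pair}(i), $R(b)>R(a)$ for all these $a$. By Lemma \ref{l:pair}(ii), $\nu_{ab}(k')\ge N_k(t)$ for all of them. Now apply \eqref{maxmin} at $k'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sep}]
Write $R_i=R(\omega_i)$, and write $\nu_{hi}$ for $\nu_{\omega_h\omega_i}(k)$ when $h<i$. All estimates below are uniform in $\delta$.

If $i>j$, then $x(p)\le k/p$ gives $\nu_{hi}=O(k/\omega_i)=O(1/z)$. If $i\le j$, then Lemma \ref{l:pair}(iv) gives
\[
\nu_{hi}=\frac12+\frac k{\omega_i}\cdot\frac{R_i-R_h}{R_h+O(z^{-2})}+O(1/z).
\]
Here $k/\omega_j=z$, and $k/\omega_i\ge z^3$ for $i<j$. Consequently:
\begin{itemize}
\item $\nu_{hu}\to+\infty$ for $h<u$;
\item $\nu_{ui}\to-\infty$ for $u<i<j$;
\item for $h<j$, $\nu_{hj}\to+\infty$ if $\alpha_h<\alpha_u$, and $\nu_{hj}\to\frac12+\delta_h-\delta_j$ if $\alpha_h=\alpha_u$.
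\end{itemize}
Now use \eqref{maxmin}. For $i<u$, the choice $b=\omega_u$ gives $N(\omega_i)=1$ for large $z$. For $u\le i<j$, the choice $a=\omega_u$ gives an upper bound and the choice $b=\omega_j$ a lower bound, so that $N(\omega_i)\to\frac12-\delta_j$. For $i\ge j$ we get $N(\omega_i)\to0$. Since $\mu_i^*\omega_i\to\alpha_i$ and $\sum_{u\le i<j}\alpha_i=B$, the limit of $TS$ follows from \eqref{TS}.

By \eqref{CS},
\[
CS(k)=\sum_{i=2}^K\big(1-N(\omega_{i-1})\big)\big(D(\omega_i)-c(\omega_{i-1})\big)(\omega_i-\omega_{i-1}).
\]
Since $nG(n)$ is increasing, $0\le c(t)\le G(1)=\max_pD(p)(1-e^{-p/k})\le\pi^*/k$. So for $i\le j$ the product of the last two factors tends to $\alpha_i$. These terms contribute $(\frac12+\delta_j)B$ in the limit.

For $i>j$ and large $z$, the type $\omega_{i-1}$ lies in a block $r\ge1$. By \eqref{support}, $\sigma_r\le D(p_r)/x(p_r)\le e^{\omega_{i-1}/k}$ and $D(\omega_i)-c_r\le\sigma_rx(\omega_i)$. The $i$th term is therefore at most $\omega_ie^{\omega_{i-1}/k}/(e^{\omega_i/k}-1)$. This tends to $0$, because $\omega_i/k\ge z$, $\omega_{i-1}=\omega_i/z^2$, and $\omega_i$ is a fixed power of $z$.
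\end{proof}

\subsection{Proof of Propositions}

\begin{proof}[Proof of Proposition \ref{p:sol}]
For $q\in\Delta(\Omega)$ let
\[
Z_i(q)=\sum_pq(p)e^{s(p,\omega_i)/k}=1+\sum_{p\le\omega_i}\frac{q(p)}{x(p)},\qquad
\Phi(q)=k\sum_i\mu_i^*\ln Z_i(q).
\]
The affine map $q\mapsto(Z_i(q))_i$ is triangular and hence injective. So $\Phi$ is strictly concave and has a unique maximizer $q^*$.

\emph{Step 1: the logit reduction.} This step is standard, and we include it to establish uniqueness. Take any segmentation with any prices in $\Omega$. Let $P_i$ be the distribution of the price faced by $\omega_i$, and let $\bar q=\sum_i\mu_i^*P_i$. By strict concavity of $H$, the expected reduction in entropy is at least
\[
\sum_i\mu_i^*\,\mathrm{KL}(P_i\|\bar q)=\min_q\sum_i\mu_i^*\,\mathrm{KL}(P_i\|q),
\]
with equality exactly when distinct segments have distinct prices. Here $\mathrm{KL}$ is relative entropy. By Gibbs' inequality, for any $q$,
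\[
\sum_pP_i(p)s(p,\omega_i)-k\,\mathrm{KL}(P_i\|q)\le k\ln Z_i(q),
\]
with equality exactly for the logit rule $P_i(p)=q(p)e^{s(p,\omega_i)/k}/Z_i(q)$. So net profit is at most $\Phi(\bar q)\le\Phi(q^*)$.

Conversely, assign prices by the logit rule for $q^*$ and group consumers by price. Different prices give different segments, because $s(p,\cdot)-s(p',\cdot)$ is not constant for $p\neq p'$ in $\Omega$. By the two displays, net profit is at least $\Phi(q^*)$, which forces $\bar q=q^*$. The equality conditions show that this is the only optimal segmentation, and $V(k)=\Phi(q^*)$.

\emph{Step 2: the maximizer.} The two equalities in \eqref{support} at $p_r$ give
\[
c_{r-1}-c_r=(\sigma_r-\sigma_{r-1})\,x(p_r)>0 .
\]
Since $c_0=\sigma_0$ and $c_m=0$, the numbers $q(p_r)=q_r$ form a probability distribution $q$. For this $q$, the sum defining $Z_i$ telescopes to $Z_i=\sigma_r/\sigma_0$ when $\omega_i$ is in block $r$. By \eqref{support}, block $l\ge1$ has mass $\sigma_l\big(x(p_l)-x(p_{l+1})\big)$. Hence, for $t$ in block $r$,
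\begin{equation}\label{tail}
\sum_{\omega_i\ge t}\frac{\mu_i^*}{Z_i}
=\sigma_0\Big[\frac{D(t)-D(p_{r+1})}{\sigma_r}+x(p_{r+1})\Big]
=\frac{\sigma_0}{\sigma_r}\big(D(t)-c_r\big).
\end{equation}
Using the second expression for $Z_i$, and then \eqref{tail} and \eqref{support}, we find for each $p\in\Omega$ that
\[
\frac{\partial\Phi}{\partial q(p)}=\frac k{x(p)}\sum_{\omega_i\ge p}\frac{\mu_i^*}{Z_i}\le k\sigma_0 ,
\]
with equality at $p_1,\dots,p_m$. These are the first-order conditions on the simplex, so $q=q^*$. Equation \eqref{tail} also shows that $D(t)>c(t)$ for $t\le\omega_K$. Any $t>\omega_K$ lies in block $m$, so $D(t)=c(t)=0$.

\emph{Step 3: surplus.} A type in block $r$ fails to trade with probability
\[
\frac{\sigma_0}{\sigma_r}\sum_{l>r}q_l=\frac{c_r}{\sigma_r}=N_r ,
\]
which gives \eqref{TS}. For $t$ in block $r$, the probability that the price is at most $t$ and the valuation is at least $t$ equals
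\[
\sum_{l=1}^{r}q_le^{p_l/k}\sum_{\omega_i\ge t}\frac{\mu_i^*}{Z_i}
=\frac{\sigma_r-c_r}{\sigma_0}\cdot\frac{\sigma_0}{\sigma_r}\big(D(t)-c_r\big)=(1-N_r)\big(D(t)-c_r\big).
\]
Integrating over $t$ gives \eqref{CS}. Finally, summation by parts and \eqref{support} give
\[
\frac{\Phi(q)}k=\sum_{r=1}^mD(p_r)\ln\frac{\sigma_r}{\sigma_{r-1}}
=\sum_{r=1}^mD(p_r)\ln\frac{x(p_r)+N_{r-1}}{x(p_r)+N_r}=\int_0^1G(n)\,dn .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:cs}]
The integrand in \eqref{CS} vanishes outside $[\omega_1,\omega_K]$. On that interval $D>c$, and Lemma \ref{l:half}(i) with $p^*=\omega_1$ gives $N_{k'}<1/2$ and $c_{k'}\le c_k$. Hence
\[
CS(k')>\frac12\int_{\omega_1}^{\omega_K}(D-c_{k'})\,dt\ge\frac12\int_{\omega_1}^{\omega_K}(D-c_k)\,dt\ge\frac12\,CS(k).
\]
Sharpness follows by applying the construction for Proposition \ref{p:rat}(i) to $y=(1,\frac12+\varepsilon)$.
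\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ts}]
Objects without a cost subscript refer to the cost level $k$. Let $p^*$ be any optimal uniform price, and put
\[
S(t)=\min\{\tfrac12,\,1-N(t)\},\qquad L=\sum_i\mu_i^*\omega_iS(\omega_i).
\]

\emph{Step 1: $TS(k')\le2L$.} If $N(\omega_i)<1/2$, then $1-N_{k'}(\omega_i)\le1=2S(\omega_i)$. Otherwise $1-N_{k'}(\omega_i)\le S(\omega_i)$ by Lemma \ref{l:half}(ii). Now use \eqref{TS}. Total surplus at the uniform price $p^*$ is also at most $2L$, since $S=1/2$ on $[p^*,\infty)$ by Lemma \ref{l:half}(i).

\emph{Step 2: $TS(k)\ge L+\pi^*/2$.} We have
\begin{equation}\label{excess}
TS(k)-L\ge\sum_{\omega_i\ge p^*}\mu_i^*\omega_i\big(\tfrac12-N(\omega_i)\big).
\end{equation}
Cut $[p^*,\infty)$ at those $p_r$ that exceed $p^*$. A bounded piece $[a,b)$ lies in one block $r$, with $a\in\Omega$, $b=p_{r+1}$ and $N_r<1/2$. By \eqref{support}, and because $p\,(x(p)+\frac12)$ is increasing,
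\[
R(a)-R(b)\le\sigma_r\big[ax(a)-bx(b)-N_r(b-a)\big]\le\sigma_r(b-a)\big(\tfrac12-N_r\big).
\]
Multiply by $N_r$ and use $N_r\sigma_r=c_r\le D(t)$ on the piece. This gives
\[
N_r\big(R(a)-R(b)\big)\le\big(\tfrac12-N_r\big)\int_a^bD\,dt .
\]
The types in the piece therefore contribute
\[
\big(\tfrac12-N_r\big)\Big(R(a)-R(b)+\int_a^bD\,dt\Big)\ge\tfrac12\big(R(a)-R(b)\big)
\]
to the right side of \eqref{excess}. The unbounded piece $[a,\infty)$ has $N=0$ and contributes at least $R(a)/2$. These lower bounds add up to $R(p^*)/2=\pi^*/2$.

Steps 1 and 2 give $TS(k')\le2\,TS(k)-\pi^*$. Since $\mu_i^*\omega_i\le\pi^*$ for each $i$, we have $\pi^*\ge W/K\ge TS(k')/K$. The second inequality in (i) follows. The same argument applies to total surplus at $p^*$.

\emph{Step 3: $NS(k)\ge L$.} Together with Step 1, this proves (ii). By \eqref{inverse}, $S(t)$ is the measure of $\{n\in[\frac12,1]:\rho(n)\le t\}$. Also $\sum_{\omega_i\ge p}\mu_i^*\omega_i=R(p)+\int_p^\infty D\,dt$. Hence
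\[
L=\int_{1/2}^1R(\rho(n))\,dn+\int_0^\infty SD\,dt .
\]
By \eqref{CS} and $D\ge c$, we have $CS(k)\ge\int_0^\infty S(D-c)\,dt$. Define
\[
\psi(n)=\min\{\tfrac12,\,1-n\}\,nG(n).
\]
This function is Lipschitz, $\psi(0)=0$, and $S(t)c(t)=\psi(N(t))$. By \eqref{inverse} and Fubini's theorem, $\int_0^\infty\psi(N(t))\,dt=\int_0^1\rho\,\psi'\,dn$. Therefore
\begin{equation}\label{two}
L-CS(k)\le\int_0^{1/2}\rho\,\psi'\,dn+\int_{1/2}^1\big(R(\rho)+\rho\,\psi'\big)\,dn .
\end{equation}
Write $v=\rho(n)/k$ and $x=x(\rho(n))=1/(e^v-1)$. Apart from finitely many $n$,
\[
R(\rho)=kv\,(x+n)\,G,\qquad (nG)'=\frac{x}{x+n}\,G>0 .
\]
For $n>1/2$ we have $\psi'=(1-n)(nG)'-nG$, so
\[
R(\rho)+\rho\,\psi'=kG\,\frac{v\,x(1+x)}{x+n}\le kG\,\frac{v\,x(1+x)}{x+1/2}=kG\,\frac v{\sinh v}\le kG .
\]
For $0<n<1/2$, the inequality $ne^v\ge1+\ln n+v$ gives
\[
\frac{x+n}x+\ln\frac1{2n}=1-n+ne^v-\ln(2n)\ge v+2-n-\ln2>v .
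\]
Multiplying by $\frac k2(nG)'$, we obtain
\[
\rho\,\psi'=\frac k2\,v\,(nG)'\le\frac k2\,G+\frac k2\,(nG)'\ln\frac1{2n}.
\]
Integration by parts, in which both boundary terms vanish, gives
\[
\int_0^{1/2}(nG)'\ln\frac1{2n}\,dn=\int_0^{1/2}G\,dn .
\]
So the right side of \eqref{two} is at most $k\int_0^1G\,dn=V(k)$, as required.

\emph{Step 4: sharpness.} Fix $K$ and $z>1$, and let $\omega_i=z^{i-1}$ and $D(\omega_i)=1/\omega_i$. All revenues equal $1$, $\mu_K^*\omega_K=1$, and $W=K-(K-1)/z$. By Lemma \ref{l:pair}(iv), every $\nu_{ab}(k)$ tends to $1/2$ as $k\to\infty$. By \eqref{maxmin} and \eqref{TS}, $TS(k)\to(W+1)/2$.

Fix a large $k$ and move a small mass from $\omega_K$ to $\omega_1$. By \eqref{maxmin}, this changes $TS(k)$ and $W$ arbitrarily little. It makes $\omega_1$ the only optimal uniform price. By Lemma \ref{l:pair}(iv), $\nu_{\omega_1b}(k')<0$ for all $b>\omega_1$ once $k'$ is large. The monopolist then charges $\omega_1$ without segmenting, so $TS(k')=NS(k')=W$. For large $z$, the ratio $TS(k')/TS(k)$ can thus be made arbitrarily close to $2K/(K+1)$. The ratio $NS(k')/NS(k)$ is at least as large, and $2K/(K+1)\to2$ as $K\to\infty$.
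\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mon}]
(i) First, no type lies strictly between $p_r$ and $p_{r+1}$ for $1\le r<m$. Indeed, $p\,(\sigma_rx(p)+c_r)$ is strictly convex in $p$. By \eqref{support} it equals $R$ at these two prices and is at least $R$ on $\Omega$. The revenue at a type in between would thus lie strictly below the chord, contrary to concavity.

Fix $k<k'$, adjacent types $a<b$, and $t\in(a,b)$. We show that the integrand of \eqref{CS} at $t$ is at least as large at $k'$ as at $k$. If $c_{k'}(t)=0$, the integrand at $k'$ equals $D(t)$, its largest possible value.

Otherwise, Lemma \ref{l:half}(i) shows that $c(t)>0$ and $N(t)<1/2$ at every cost level in $[k,k']$. By the first paragraph, the block containing $t$ is then $[a,b)$ at all these levels. So $N(t)=\nu_{ab}$ and $c(t)=\gamma_{ab}$ by \eqref{support}. Using the identity $x(b)(1+x(a))/(x(a)-x(b))=x(b-a)$, the integrand becomes
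\[
(1-\nu_{ab})\big(D(b)-\gamma_{ab}\big)=\big(D(a)-D(b)\big)\,x(b-a)-D(a)\,x(b).
\]
Up to scale, this is the expression that \citet{T24} differentiates in the binary case, and we finish as he does. By \eqref{id}, its derivative with respect to the cost level is
\[
\frac{D(a)-D(b)}{b-a}\,f(b-a)-\frac{D(a)}b\,f(b).
\]
Concavity and $\mu^*\in\M_1$ give $R(a)\ge R(b)$, which is equivalent to $\frac{D(a)-D(b)}{b-a}\ge\frac{D(a)}b$. Since $f(b-a)>f(b)$, the derivative is positive.

(ii) By Lemma \ref{l:pair}(ii), every $\nu_{ab}$ increases with $k$. Apply \eqref{maxmin} and \eqref{TS}.

(iii) As $k\to0$, every $\nu_{ab}$ tends to $0$, so $TS(k)\to W$. Full information gives $V(k)\ge W-kH(\mu^*)$, so $CS(k)\le W-V(k)\to0$. Since $x(\omega_1)/x(\omega_2)\to\infty$, we have $\nu_{\omega_1\omega_2}>0$ for small $k$. Hence $0<N(\omega_1)<1$ for small $k$, and \eqref{TS} and \eqref{CS} give $TS(k)<W$ and $CS(k)>0$.

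If $p^*$ is the only optimal uniform price, then Lemma \ref{l:pair}(iv) gives $\nu_{ap^*}\to+\infty$ and $\nu_{p^*b}\to-\infty$ as $k\to\infty$, for all $a<p^*$ and all $b>p^*$. So only $p^*$ is charged for large $k$. Then $CS(k)=0$ if $p^*=\omega_K$, and $TS(k)=W$ if $p^*=\omega_1$. In each case the surplus leaves its limit at $k=0$ and later returns to it.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rat}]
Necessity in (i) is the inequality in Proposition \ref{p:cs}. Necessity in (ii) holds because Lemma \ref{l:half}(i) gives $W/2<TS(k)\le W$ on $\M_1$.

All four constructions follow one scheme. We specify the list $\alpha$ in \eqref{sep}, \emph{marked} indices $j_1<\dots<j_J$, and unmarked indices $u_l<j_l$. For $\theta\in(\frac12,1)^J$, set $\delta_{j_l}=\theta_l-\frac12$, and set $\delta_i=0$ at unmarked indices. Let $k_l=z\omega_{j_l}$. Each pair $(u_l,j_l)$ will satisfy the hypothesis of Lemma \ref{l:sep}. The relevant surplus $F_l(\theta)$ at $k_l$ then converges to $\theta_lB_l+E_l$ as $z\to\infty$, uniformly on compact subsets of $(\frac12,1)^J$. Here $B_l=\sum_{u_l<i\le j_l}\alpha_i>0$, while $E_l=0$ for consumer surplus and $E_l=\sum_{i\ge j_l}\alpha_i$ for total surplus.

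It suffices to arrange that
\begin{equation}\label{target}
\theta_l^*B_l+E_l=\lambda y_l\quad(l=1,\dots,J)\qquad\text{for some }\lambda>0\text{ and }\theta^*\in(\tfrac12,1)^J .
\end{equation}
To see this, take a small closed box centered at $\theta^*$ and fix a large $z$. Each $F_l$ is continuous in $\theta$, by \eqref{TS}, \eqref{CS}, \eqref{maxmin} and $c=NG(N)$. By uniform convergence, $F_l-\lambda y_l$ is negative on the face where $\theta_l$ is smallest and positive on the opposite face. The Poincar\'e--Miranda theorem \citep{Kul} states that a continuous map from a box in $\mathbb R^J$ to $\mathbb R^J$ with this sign pattern has a zero. At that zero, $F_l=\lambda y_l$ for all $l$. Dividing all valuations and cost levels by $\lambda$ divides every surplus by $\lambda$, and so rationalizes $y$.

By a \emph{filler} of weight $w>0$ we mean a finite list of unmarked entries in $(0,1)$ with sum $w$.

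(i) Let $A_0=0$ and $A_l=\max_{h\le l}y_h+l\varepsilon$. For small $\varepsilon>0$, the hypothesis gives $\theta_l^*=y_l/A_l\in(\frac12,1)$. Choose $\lambda$ with $\lambda(A_l-A_{l-1})>1$ for all $l$. Start $\alpha$ with the entry $1$. For $l=1,\dots,J$ in turn, append a filler of weight $\lambda(A_l-A_{l-1})-1$ and then a marked entry $1$. Take $u_l=1$ for all $l$. Then $B_l=\lambda A_l$, so \eqref{target} holds. Every revenue other than $R(\omega_1)=1$ is below $1$, so the market is in $\M_1$.

(ii) and (iv) Choose $A$ with $\max_ly_l<A<2\min_ly_l$. Let $\alpha$ consist of the entry $1$, a filler of weight $\lambda A$, and $J$ marked entries equal to $1$. This market is in $\M_1$. For (iv), append a last entry $2$, which puts the market in $\M_K$. Take $u_l=1$ for all $l$. Then $B_l=\lambda A+l$ and $0<E_l\le J+2$. As $\lambda\to\infty$,
\[
\theta_l^*=\frac{\lambda y_l-E_l}{B_l}\longrightarrow\frac{y_l}A\in(\tfrac12,1),
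\]
so \eqref{target} holds for a large $\lambda$.

(iii) Choose $\lambda$ with $\frac43\lambda y_l>l$ for all $l$. Start from the empty list. For $l=1,\dots,J$ in turn, append an unmarked entry $l$, whose index is $u_l$, then a filler of weight $\frac43\lambda y_l-l$, and then a marked entry $l$. Finish with the entry $J+1$, which puts the market in $\M_K$. Then $B_l=\frac43\lambda y_l$, so \eqref{target} holds with $\theta_l^*=\frac34$.
\end{proof}

\end{document}
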